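# A superlinearly convergent feasible descent algorithm for subanalytic constrained optimization without constraint qualifications or second-order conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns feasible descent methods for problems with inequality and equality constraints. Jian, Tang, Hu and Zheng proved that such a method converges superlinearly without strict complementarity, under linear independence, strong second-order sufficiency and a condition of Dennis–Moré type. We show that all three can be dropped when the data are $C^2$ and subanalytic, for instance polynomial or real analytic. The equalities are relaxed to one-sided inequalities and penalized. We assume that a point satisfying all the resulting inequalities strictly is known, that the objective is bounded below on the set of such points, and that the iterates are bounded. A deterministic algorithm is presented whose iterates stay in that set and decrease the penalized objective, which is the objective itself if there are no equalities. Unless the algorithm stops at a stationary point, the whole sequence converges with a Q-order greater than one, which depends on the problem. Eventually each iteration needs one evaluation of the functions and their first two derivatives, and one strictly convex quadratic program. The limit is an approximate KKT point or a stationary point of the equality violation, and it is a KKT point if the Mangasarian–Fromovitz condition holds there. Finally, we prove that subanalyticity cannot be replaced by $C^\infty$ smoothness for any deterministic second-order method whose evaluation points are eventually feasible.

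*MSC:* 90C30; 65K05; 32B20

*Keywords:* General constrained optimization; Feasible descent algorithm; Superlinear convergence; Constraint qualification; Subanalytic function

## 1. Introduction

The problem studied here is

$$
\text{(P)}\qquad \min f_0(x)\quad\text{s.t.}\quad f_j(x)\le0,\ j\in L_1,\qquad f_j(x)=0,\ j\in L_2, \tag{1.1}
$$

where $x\in\mathbb R^n$ and $L_1,L_2$ are disjoint finite index sets. Let $X$ be its feasible set, $L=L_1\cup L_2$ and $g_j=\nabla f_j$. Mayne and Polak [16] associate with (P) the problems

$$
\min F_c(x)=f_0(x)+c\,h(x)\quad\text{s.t.}\quad f_j(x)\le0,\ j\in L,\qquad\text{where } h=-\sum_{j\in L_2}f_j . \tag{1.2}
$$

Their feasible set and their strictly feasible set are

$$
X^+=\{x:f_j(x)\le 0,\ j\in L\},\qquad \Omega=\{x:f_j(x)<0,\ j\in L\}.
$$

A feasible descent method keeps its iterates in $X^+$ and decreases $F_c$ at each iteration.

Superlinearly convergent feasible SQP methods were developed by Panier and Tits [20] and Lawrence and Tits [14], and the scheme (1.2) was combined with an interior-point method in [22]. Jian, Tang, Hu and Zheng [13] obtained global and Q-superlinear convergence without strict complementarity. Their main result, Theorem 4.3, assumes $C^2$ data, bounded iterates, linear independence of the active gradients on $X^+$, the strong second-order sufficient condition, and uniformly positive definite matrices satisfying a condition of Dennis–Moré type. Jian [12] weakened linear independence to the Mangasarian–Fromovitz constraint qualification (MFCQ) by using quadratically constrained subproblems.

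For more degenerate problems, the rates known for feasible methods are slower. On nonconvex problems with the Kurdyka–Łojasiewicz property, the feasible methods of Bolte and Pauwels [4] and Nabou and Necoara [18] have linear or sublinear rates, still under MFCQ. Without a constraint qualification, the feasible-direction-type method of Li and Milz [15] has an $O(\varepsilon^{-2})$ bound for the Fritz John residual.

On the other hand, fast convergence in degenerate cases is possible if feasibility is given up. Stabilized SQP [23,8,24] and the method of Izmailov and Solodov [11] need no constraint qualification in their strongest forms, but they need Lagrange multipliers and second-order sufficiency. Anitescu's method [2] needs MFCQ and quadratic growth. We know of no published feasible descent method that is proved to converge superlinearly at the tip of a cusp, even for the textbook example in Section 5.

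In this paper we show that, for subanalytic data, a feasible descent method can converge superlinearly with no regularity condition at its limit. The algorithm follows a curve of minimizers of a barrier function. It takes one Newton correction at each point and obtains the next point by extrapolating the earlier corrected points. The curve may run into a very thin cusp, but the width of the cusp and the conditioning of the barrier are bounded by powers of the barrier parameter. Extrapolation of sufficiently high degree overcomes any fixed power.

Several ingredients are borrowed. The inverse barrier and extrapolation along its trajectory are classical [9]. Fractional powers of the path parameter were used for singular equations by Morgan, Sommese and Wampler [17], and for linear complementarity problems without strict complementarity by Stoer, Wechs and Mizuno [21]. Tame central paths were studied in [10,3]. Regularizing a path by Sard's theorem goes back to [5], and running through a list of candidate parameters is the usual dovetailing device. The contribution is a scheme for which these ideas give feasibility, descent and a Q-superlinear rate together.

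Under assumptions (H1)–(H4) below, the algorithm has these features:

- all iterates lie in $\Omega$, and each iteration decreases $F_c$ for a nondecreasing sequence of values of $c$;
- the whole sequence converges Q-superlinearly, unless the algorithm stops;
- the rate requires no constraint qualification, Lagrange multiplier, second-order condition, growth condition or isolatedness of the limit;
- eventually an iteration consists of one evaluation, made at the new iterate, and one quadratic program, so the rate does not come from grouping many steps into one;
- no exponent or constant of the problem has to be known, and no random choice is made.

There is a price. We use exact Hessians, a strictly feasible starting point and subanalytic data, so the theorem of [13] is not recovered for arbitrary $C^2$ functions. The quadratic programs model a barrier function, and with equalities the parameter $c$ tends to infinity. The order may be close to one, and we do not bound the work done before the fast phase.

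Section 2 describes the algorithm. Section 3 proves global convergence for $C^2$ data, and Section 4 proves strong and superlinear convergence for subanalytic data. Section 5 gives examples and shows that smoothness alone is not enough. Section 6 concludes.

## 2. Algorithm

The following assumptions are in force throughout Sections 2–4.

**(H1)** The functions $f_j$, $j\in\{0\}\cup L$, are twice continuously differentiable on $\mathbb R^n$.

**(H2)** A point $x^0\in\Omega$ is given, and $f_0$ is bounded below on $\Omega$.

Put $D=f_0$ if $L_2=\emptyset$ and $D=h$ otherwise. For a center $a\in\mathbb R^n$, a parameter $\mu>0$ and $x\in\Omega$, define

$$
b_0(x)=-\sum_{j\in L}\frac1{f_j(x)},\qquad b(x)=b_0(x)+\|x-a\|^2,\qquad B_\mu(x)=F_{1/\mu}(x)+\mu b(x). \tag{2.1}
$$

Both $h$ and $b$ are nonnegative on $\Omega$. With $E$ the identity matrix,

$$
\nabla B_\mu=g_0+\frac1\mu\nabla h+\mu\sum_{j\in L}\frac{g_j}{f_j^2}+2\mu(x-a), \tag{2.2}
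$$

$$
H_\mu:=\nabla^2B_\mu=\nabla^2F_{1/\mu}+\mu\sum_{j\in L}\Big(\frac{\nabla^2f_j}{f_j^2}-\frac{2g_jg_j^T}{f_j^3}\Big)+2\mu E. \tag{2.3}
$$

When $H_\mu(x)$ is nonsingular, write $\mathcal N_\mu(x)=x-H_\mu(x)^{-1}\nabla B_\mu(x)$. If $H_\mu(x)$ is positive definite, then $\mathcal N_\mu(x)-x$ solves the strictly convex quadratic program

$$
\min_d\ \nabla B_\mu(x)^Td+\tfrac12d^TH_\mu(x)d. \tag{2.4}
$$

A first point near a curve of minimizers is found by the following standard procedure, whose input is $x\in\Omega$, $\mu>0$ and $\varepsilon>0$.

**Centering procedure (CP)**

*Step (i):* If $\|\nabla B_\mu(x)\|\le\varepsilon$ and $H_\mu(x)\succeq-\varepsilon E$, return $x$.

*Step (ii):* If $\|\nabla B_\mu(x)\|>\varepsilon$, let $d=-\nabla B_\mu(x)/\|\nabla B_\mu(x)\|$. Otherwise let $d$ be a unit eigenvector for the least eigenvalue of $H_\mu(x)$, with $\nabla B_\mu(x)^Td\le0$.

*Step (iii):* Take the first $t\in\{1,\frac12,\frac14,\dots\}$ with $x+td\in\Omega$ and $B_\mu(x+td)\le B_\mu(x)-\varepsilon t^2/4$. Replace $x$ by $x+td$ and return to Step (i).

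**Lemma 2.1.** *Procedure (CP) terminates.*

**Proof.** By (H2) and (2.1), the level set of $B_\mu$ at the input point is a compact subset of $\Omega$. Hence $H_\mu$ is bounded and uniformly continuous on a neighborhood of it. Uniformly on this set, $B_\mu(x+td)-B_\mu(x)$ is at most $-\varepsilon t+O(t^2)$ for the first choice of $d$, and at most $-\varepsilon t^2/2+o(t^2)$ for the second. So the accepted steps are bounded away from zero. Each pass then decreases $B_\mu$ by a fixed amount, and $B_\mu$ is bounded below. □

Next we choose the barrier parameters. Given an integer $q\ge2$ and $\mu_0\in(0,\frac14]$, set

$$
N=q^2,\qquad \gamma=1+q^{-3},\qquad \mu_l=\mu_0\exp\big(-\mu_0^q(\gamma^l-1)\big),\qquad s_l=\mu_l^{1/q}. \tag{2.5}
$$

The first $N$ parameters are very close together, which lets the extrapolation start from a single point. The later ones decrease superlinearly. For $l\ge N$, the Lagrange weights for extrapolating from $s_{l-N},\dots,s_{l-1}$ to $s_l$ are

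$$
w_{li}=\prod_{\substack{l-N\le p<l\\ p\ne i}}\frac{s_l-s_p}{s_i-s_p},\qquad l-N\le i<l. \tag{2.6}
$$

**Lemma 2.2.** *Let $\gamma'=(1+\gamma)/2$.*

(i) *The sequence $\{\mu_l\}$ decreases to $0$ and $\mu_{l+1}\ge\mu_l^\gamma$. If $\mu_l\le\mu_0^2$, then $\mu_{l+1}\le\mu_l^{\gamma'}$.*

(ii) *If $l<N$, then $\mu_l\ge\mu_0/2$ and $|s_l-s_0|\le\mu_0^q$.*

(iii) *If $l\ge N$, then $\mu_{l-N}^q\le\mu_l^{q-1}$ and $\sum_i|w_{li}|\le(2N)^N$.*

**Proof.** Let $\tau_l=\log(1/\mu_l)$ and $\delta=\mu_0^q$, so that $\delta\le\frac1{16}<\tau_0$. Then

$$
\tau_{l+1}-\tau_l=(\gamma-1)\delta\gamma^l=(\gamma-1)(\tau_l-\tau_0+\delta).
$$

This is at most $(\gamma-1)\tau_l$, and it is at least $(\gamma-1)\tau_l/2$ when $\tau_l\ge2\tau_0$. Part (i) follows.

Since $\gamma^N\le e^{1/q}<2$, we have $\tau_l-\tau_0\le\delta$ for $l<N$, which gives (ii).

By (i), $\tau_{l-N}\ge\gamma^{-N}\tau_l\ge(1-1/q)\tau_l$. This is the first claim of (iii). For the second, let $\eta=\log(s_{l-N}/s_{l-N+1})$. The numbers $\log(s_p/s_{p+1})$, $l-N\le p<l$, lie in $[\eta,2\eta]$. Hence, for $p\ne i$ as in (2.6),

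$$
|s_l-s_p|\le s_p(1-e^{-2N\eta})\le2Ns_p(1-e^{-\eta}),\qquad |s_i-s_p|\ge s_p(1-e^{-\eta}).
$$

Thus $|w_{li}|\le(2N)^{N-1}$. □

In the algorithm, each iterate $x^k$ carries a parameter $\nu_k$. To *accept $z$ with parameter $\mu$* means to set $x^{k+1}=z$, $\nu_{k+1}=\mu$ and $k:=k+1$. The algorithm stops as soon as an iterate, $x^0$ included, satisfies $\nabla D(x^k)=0$. The work between two entries into Step 1 is called a *cycle*.

**Algorithm B.**

**Data:** $x^0\in\Omega$, and a list of pairs $(q,a)$ in which every element of $\{2,3,\dots\}\times\mathbb Q^n$ occurs infinitely often.

**Step 0: Initialization:** Let $k:=0$ and $\nu_0=\frac12$.

**Step 1: Start a cycle:** Take the next pair $(q,a)$ and put $\rho=1+q^{-3}/3$. By backtracking along $-\nabla D(x^k)$, find $x'\in\Omega$ with $D(x')<D(x^k)$. Let $\mu_0$ be the first of $\nu_k/2,\nu_k/4,\dots$ such that

$$
\mu_0\|a\|^2\le1,\qquad B_{\mu_0}(x')<F_{1/\mu_0}(x^k). \tag{2.7}
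$$

Define $N$, $\mu_l$ and $w_{li}$ by (2.5) and (2.6).

**Step 2: Center:** Apply (CP) to $x'$ with $\mu=\mu_0$ and $\varepsilon=\mu_0^{2q}$. Call the result $z^0$, accept it with parameter $\mu_0$, and let $l:=0$.

**Step 3: Solve the QP:** If

$$
z^l\in\Omega,\qquad H_{\mu_l}(z^l)\succ0,\qquad\|\nabla B_{\mu_l}(z^l)\|\le\mu_l, \tag{2.8}
$$

compute $y^l=\mathcal N_{\mu_l}(z^l)$ from (2.4). Otherwise go to Step 1.

**Step 4: Test descent:** Skip this step unless $l\ge2$ and $\mu_{l-2}\le\mu_0^2$. If

$$
F_c(z^l)<F_c(x^k)\quad\text{for at least one }c\in\{2/\nu_k,\ 2/\mu_l\}, \tag{2.9}
$$

$$
\|z^l-z^{l-1}\|\le\min\big\{\tfrac12,\ \|z^{l-1}-z^{l-2}\|^\rho\big\}, \tag{2.10}
$$

accept $z^l$ with parameter $\mu_l$. Otherwise go to Step 1.

**Step 5: Extrapolate:** Let $l:=l+1$. Set $z^l=z^0$ if $l<N$, and $z^l=\sum_{i=l-N}^{l-1}w_{li}\,y^i$ otherwise. Go to Step 3.

The functions are never evaluated at the corrected points $y^l$.

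**Lemma 2.3.** *Algorithm B is well defined and all its iterates lie in $\Omega$. There is a nondecreasing sequence $\{c_k\}$ of positive numbers such that*

$$
F_{c_k}(x^{k+1})<F_{c_k}(x^k). \tag{2.11}
$$

*If the algorithm does not stop, it generates infinitely many iterates and $\nu_k\to0$.*

**Proof.** The point $x'$ exists because $\Omega$ is open and $\nabla D(x^k)\ne0$. The quantity

$$
B_\mu(x')-F_{1/\mu}(x^k)=f_0(x')-f_0(x^k)+\frac{h(x')-h(x^k)}\mu+\mu b(x')
$$

is negative for small $\mu$, so $\mu_0$ exists. Step 2 is finite by Lemma 2.1. It gives $F_{1/\mu_0}(z^0)\le B_{\mu_0}(z^0)\le B_{\mu_0}(x')$, so (2.7) yields (2.11) with $c_k=1/\mu_0$. In Step 4, (2.11) is the test (2.9). In both cases $2/\nu_k\le c_k\le2/\nu_{k+1}$, and hence $\{c_k\}$ is nondecreasing.

Every cycle accepts a point and at least halves $\nu_k$. A cycle that never ends accepts $z^l$ for all large $l$, and $\mu_l\to0$. The last assertion follows. □

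## 3. Global convergence analysis

This section uses only (H1) and (H2). We say that MFCQ holds at $x\in X^+$ if the system

$$
\sum_{j\in L}\pi_jg_j(x)=0,\qquad \pi_j\ge0,\quad\pi_jf_j(x)=0\quad(j\in L_1) \tag{3.1}
$$

has only the solution $\pi=0$. This is the usual condition when $x\in X$, and it follows from the linear independence assumed in [13].

A point $x^*\in X$ is an *approximate KKT point* [1] if there are points $u^i\to x^*$ and vectors $\pi^i$ such that $g_0(u^i)+\sum_j\pi^i_jg_j(u^i)\to0$, where $\pi^i_j\ge0$ for $j\in L_1$, and $\pi_j^i\to0$ whenever $j\in L_1$ and $f_j(x^*)<0$. Every local minimizer is such a point [1]. Normalizing the multipliers shows that every such point is a Fritz John point.

If Algorithm B stops at $x^k$ and $L_2=\emptyset$, then $g_0(x^k)=0$, so $x^k$ is a KKT point. If it stops and $L_2\neq\emptyset$, then $x^k$ is a stationary point of the violation $h$, and MFCQ fails there. The remaining case is as follows.

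**Theorem 3.1.** *Suppose that (H1) and (H2) hold, and let $x^*$ be an accumulation point of an infinite sequence $\{x^k\}$ generated by Algorithm B. Then $x^*\in X^+$, and:*

(i) *if $x^*\in X$, which is always so when $L_2=\emptyset$, then $x^*$ is an approximate KKT point of (P);*

(ii) *if $x^*\notin X$, then $x^*$ is a Fritz John point of $\min\{h(x):x\in X^+\}$;*

(iii) *if MFCQ holds at $x^*$, then $x^*\in X$ and $x^*$ is a KKT point of (P).*

**Proof.** Pass to a subsequence converging to $x^*$. Put $\lambda_j^k=\nu_k/f_j(x^k)^2$, and let $\pi^k_j=\lambda^k_j$ for $j\in L_1$ and $\pi^k_j=\lambda_j^k-1/\nu_k$ for $j\in L_2$.

For $k\ge1$, Steps 2 and 3 give $\|\nabla B_{\nu_k}(x^k)\|\le\nu_k$. Here $B_{\nu_k}$ is formed with the center $a$ of the cycle that produced $x^k$, and $\nu_k\|a\|\le\sqrt{\nu_k}$ by (2.7). So (2.2) and $\nu_k\to0$ yield

$$
g_0(x^k)+\sum_{j\in L}\pi_j^kg_j(x^k)=g_0(x^k)+\frac1{\nu_k}\nabla h(x^k)+\sum_{j\in L}\lambda^k_jg_j(x^k)\to0. \tag{3.2}
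$$

Moreover, $\lambda_j^k\to0$ if $f_j(x^*)<0$. This proves (i). Dividing the second expression in (3.2) by $1/\nu_k+\sum_j\lambda_j^k$ and taking a further subsequence proves (ii).

Under MFCQ the sequence $\{\pi^k\}$ is bounded, since otherwise a limit of $\pi^k/\|\pi^k\|$ would solve (3.1). If $f_j(x^*)<0$ for some $j\in L_2$, then $\pi_j^k\to-\infty$, which is impossible. Hence $x^*\in X$, and any limit of $\{\pi^k\}$ is a KKT multiplier. □

## 4. Strong and superlinear convergence

We now add two assumptions.

**(H3)** The restriction of each $f_j$, $j\in\{0\}\cup L$, to each closed ball has a subanalytic graph.

**(H4)** The sequence $\{x^k\}$ is bounded.

**Remark 4.1.** Real analytic functions and semialgebraic functions, including polynomial splines, satisfy (H3). Assumption (H4) is also made in [13]. By Lemma 2.3 it holds if $\Omega$ is bounded, or if $L_2=\emptyset$ and $\{x\in\Omega:f_0(x)\le f_0(x^0)\}$ is bounded.

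Call a set or map *definable* if it is globally subanalytic. We use the following facts [6,7].

**(S1)** Semialgebraic sets and bounded subanalytic sets are definable. So is every set described by a first-order formula in definable sets. In particular, derivatives and infima of definable functions are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals. For a definable subset of $\mathbb R^n$, it is equivalent to have measure zero, to have empty interior, and to be nowhere dense.

**(S2)** If a definable set $C\subset(0,1)\times\mathbb R^n$ has finite fibers $C_\mu$ for all small $\mu$, then over some interval $(0,\bar\mu)$ it is the union of finitely many graphs of continuous definable maps.

**(S3)** For small $\mu>0$, a definable function $u(\mu)$ either vanishes or equals $\mu^{i/q_0}\varphi(\mu^{1/q_0})$. Here $i$ and $q_0\ge1$ are integers, $\varphi$ is analytic near $0$, and $\varphi(0)\ne0$. Thus $u$ has constant sign for small $\mu$. If $u$ is positive, then $\mu^A<u(\mu)<\mu^{-A}$ for some $A$ and all small $\mu$. If $u$ is bounded, it is an analytic function of $\mu^{1/q_0}$ near $0$.

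**(S4)** If $S$ is definable and $\bar x\in\overline S\setminus S$, there is a curve $\zeta$, analytic near $0$, with $\zeta(0)=\bar x$ and $\zeta(t)\in S$ for small $t>0$.

Until Theorem 4.2 we suppose that Algorithm B does not stop. Fix a closed ball $K$ containing all iterates, and let $K_1$ be the concentric closed ball whose radius is larger by one. The common modulus of continuity of the Hessians $\nabla^2f_j$ on $K_1$ is definable and tends to zero. By (S3), these Hessians are Hölder continuous on $K_1$ with some exponent $\theta\in(0,1]$. Put

$$
C_\mu=\{x\in\Omega\cap K:\nabla B_\mu(x)=0\}.
$$

**Lemma 4.1.** *There is a center $a\in\mathbb Q^n$ such that:*

(i) *for all small $\mu$, the matrix $H_\mu(x)$ is nonsingular at every $x\in C_\mu$;*

(ii) *if $x\in\Omega\cap K$ and $\nabla D(x)=\nabla b(x)=0$, then $\nabla D$ vanishes on a neighborhood of $x$.*

**Proof.** Write $\nabla B_\mu(x)=2\mu(T_\mu(x)-a)$, where the $C^1$ map $T_\mu:\Omega\to\mathbb R^n$ does not depend on $a$. Let $\Sigma$ be the definable set of pairs $(\mu,T_\mu(x))$ with $0<\mu<1$, $x\in\Omega\cap K$ and $T_\mu'(x)$ singular. By the theorems of Sard and Fubini, $\Sigma$ has measure zero. So the definable set $\Sigma_1$ of those $a$ for which $\{\mu:(\mu,a)\in\Sigma\}$ contains an interval has measure zero. For $a\notin\Sigma_1$ the latter set is finite by (S1), and (i) holds.

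Let $Z=\{x\in\Omega\cap K_1:\nabla D(x)=0\}$. The definable set $Z\setminus\operatorname{int}Z$ has measure zero. So does its image $\Sigma_2$ under the $C^1$ map $x\mapsto x+\frac12\nabla b_0(x)$. Since $\nabla b(x)=0$ means $a=x+\frac12\nabla b_0(x)$, part (ii) holds for $a\notin\Sigma_2$.

By (S1), $\Sigma_1\cup\Sigma_2$ is nowhere dense, so it misses a rational point. □

Fix this center $a$.

**Lemma 4.2.** *There are $\bar\mu>0$, positive integers $A,A'$ and finitely many continuous definable curves $\xi:(0,\bar\mu)\to\Omega\cap K$, called branches, with the following properties for $0<\mu<\bar\mu$.*

(i) *The set $C_\mu$ consists of the points $\xi(\mu)$.*

(ii) *If $\|x-\xi(\mu)\|\le\mu^A$, then $x\in\Omega$ and*

$$
\|H_\mu(x)\|\le\mu^{-A},\qquad\|H_\mu(x)^{-1}\|\le\mu^{-A}, \tag{4.1}
$$

$$
\|x-\xi(\mu)\|\le\mu^{-A}\|\nabla B_\mu(x)\|,\qquad
\|\mathcal N_\mu(x)-\xi(\mu)\|\le\mu^{-A}\|x-\xi(\mu)\|^{1+\theta}. \tag{4.2}
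$$

(iii) *If $x\in\Omega\cap K$ and $\|\nabla B_\mu(x)\|\le\mu^{A'}$, then $\|x-\xi(\mu)\|\le\mu^A$ for some branch $\xi$.*

**Proof.** We first show that $S_\mu=\{x\in\Omega\cap K:\|\nabla B_\mu(x)\|\le1\}$ is compact for each fixed $\mu$. Otherwise some $\bar x\in\overline{S_\mu}$ lies outside $\Omega$. Take a curve $\zeta$ in $S_\mu$ tending to $\bar x$, as in (S4). By (2.2), $\nabla b_0$ is bounded on $S_\mu$, so $b_0\circ\zeta$ has bounded derivative near $0$. But $b_0(\zeta(t))\to\infty$ as $t\downarrow0$, a contradiction.

(i) For small $\mu$, the set $C_\mu$ is compact, and it is discrete by Lemma 4.1(i). Hence it is finite, and (S2) applies.

(ii) By (S3), there is $A_1\geq1$ such that, for all branches, all $j\in L$ and small $\mu$,

$$
-f_j(\xi(\mu))\ge\mu^{A_1},\qquad\|H_\mu(\xi(\mu))^{-1}\|\le\mu^{-A_1}.
$$

The $f_j$ are Lipschitz on $K_1$. So for small $\mu$ we have $-f_j\ge\mu^{A_1}/2$ on the ball of radius $\mu^{A_1+1}$ about $\xi(\mu)$. By (2.3), there is $A_2\ge1$ such that on this ball

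$$
\|H_\mu(x)\|\le\mu^{-A_2},\qquad\|H_\mu(x)-H_\mu(\tilde x)\|\le\mu^{-A_2}\|x-\tilde x\|^\theta .
$$

Choose $A$ with $\theta A\ge A_1+A_2+1$, and let $\mu\le\frac12$ and $\|x-\xi(\mu)\|\le\mu^A$. Abbreviate $\xi=\xi(\mu)$ and put $\bar H=\int_0^1H_\mu(\xi+t(x-\xi))\,dt$. Both $H_\mu(x)$ and $\bar H$ lie within $\mu^{A_1}/2$ of $H_\mu(\xi)$, so their inverses have norm at most $2\mu^{-A_1}$. This gives (4.1). The estimates (4.2) follow from

$$
\nabla B_\mu(x)=\bar H(x-\xi),\qquad \mathcal N_\mu(x)-\xi=H_\mu(x)^{-1}\big(H_\mu(x)-\bar H\big)(x-\xi).
$$

(iii) Let $e(\mu)$ be the infimum of $1$ and of the numbers $\|\nabla B_\mu(x)\|$, taken over all $x\in\Omega\cap K$ at distance at least $\mu^A$ from every point of $C_\mu$. Compactness of $S_\mu$ gives $e(\mu)>0$. The function $e$ is definable, so $e(\mu)>\mu^{A'}$ for some $A'$ and all small $\mu$. □

By (S3), after reducing $\bar\mu$, every branch is an analytic function of $\mu^{1/q_0}$ up to and including $\mu=0$, with a common $q_0$. We may also assume that each branch is either constant or has a nowhere vanishing derivative. By (4.1), the inertia of $H_\mu(x)$ is constant on the connected tube

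$$
\{(\mu,x):0<\mu<\bar\mu,\ \|x-\xi(\mu)\|\le\mu^A\}.
$$

Call a branch *admissible* if it is not constant and $H_\mu(x)\succ0$ on its tube. For an admissible branch, (S3) provides $\kappa,\alpha>0$ with

$$
\|\xi(\mu)-\xi(0+)\|=\kappa\mu^\alpha(1+o(1))\qquad(\mu\downarrow0). \tag{4.3}
$$

The next lemma gives a margin for the descent test.

**Lemma 4.3.** *There is $A''$ such that, for every admissible branch $\xi$, all small $\nu$ and all $\mu\in(0,\nu/2]$,*

$$
F_c(\xi(\nu))-F_c(\xi(\mu))\ge\nu^{A''}\quad\text{for at least one }c\in\{2/\nu,\ 2/\mu\}.
$$

**Proof.** Use a dot for differentiation along $t\mapsto\xi(t)$. The identity $g_0+\nabla h/t+t\nabla b=0$ holds on the branch. Multiplying it by $\dot\xi$, and separately differentiating it, we obtain

$$
\dot f_0+\dot h/t+t\dot b=0,\qquad H_t\dot\xi=\nabla h/t^2-\nabla b .
$$

Multiply the second identity by $t\dot\xi$ and eliminate $\dot b$ by the first. This gives

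$$
\dot f_0+\frac2t\dot h=t\,\dot\xi^TH_t\dot\xi. \tag{4.4}
$$

The right side is positive and definable, so it exceeds $t^{A_3}$ for some $A_3>0$ and all small $t$. Also $\dot h$ has constant sign for small $t$. Take $c=2/\mu$ if $\dot h\ge0$, and $c=2/\nu$ otherwise. Then $(c-2/t)\dot h\ge0$ on $[\mu,\nu]$, and (4.4) gives $\dot F_c\ge t^{A_3}$ there. Hence the difference in question is at least $(\nu/2)^{A_3+1}$, which exceeds $\nu^{A_3+2}$ for small $\nu$. □

Now fix a multiple $q$ of $q_0$ such that, for every admissible branch,

$$
q\ge\max\Big\{A',\ 2+\frac{A+2}\theta,\ A''+6,\ \alpha+3\Big\}. \tag{4.5}
$$

In particular $q\ge A+4$. In the next two proofs, the constants $M$ and the meaning of "$\mu_0$ small" depend only on the problem, $K$, $a$ and $q$. They do not depend on $l$ or on the cycle.

**Lemma 4.4.** *Consider a cycle that uses the pair $(q,a)$, with $\mu_0$ small. There is an admissible branch $\xi$ such that, for every index $l$ reached in the cycle, the test (2.8) holds and*

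$$
\|z^l-\xi(\mu_l)\|\le\mu_l^{q-2},\qquad\|y^l-\xi(\mu_l)\|\le\mu_l^q. \tag{4.6}
$$

**Proof.** The point $z^0$ is an iterate, so it lies in $K$, and $\|\nabla B_{\mu_0}(z^0)\|\le\mu_0^{2q}$. By Lemma 4.2(iii) and (4.2), some branch $\xi$ satisfies

$$
\|z^0-\xi(\mu_0)\|\le\mu_0^{2q-A}\le\mu_0^q. \tag{4.7}
$$

The eigenvalues of $H_{\mu_0}(z^0)$ are at least $-\mu_0^{2q}$ by (CP), and their moduli are at least $\mu_0^A$ by (4.1). Hence they are positive, and $H_\mu(x)\succ0$ on the whole tube of $\xi$.

Suppose that $\xi$ is constant, with value $\bar x$. Then $g_0+\nabla h/\mu+\mu\nabla b=0$ at $\bar x$ for all small $\mu$, so all three gradients vanish there. For $\mu_0$ small, Lemma 4.1(ii) and (4.7) give $\nabla D(z^0)=0$, and the algorithm stops. This case was excluded. Therefore $\xi$ is admissible.

If the first inequality in (4.6) holds for some $l$, then $z^l$ lies in the tube. So $z^l\in\Omega$ and $H_{\mu_l}(z^l)\succ0$. Moreover, (4.1), (4.2) and (4.5) give

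$$
\|\nabla B_{\mu_l}(z^l)\|\le\mu_l^{q-2-A}\le\mu_l,\qquad
\|y^l-\xi(\mu_l)\|\le\mu_l^{(q-2)(1+\theta)-A}\le\mu_l^q .
$$

It remains to prove the first inequality, which we do by induction on $l$. Since $q_0$ divides $q$, the map $\varphi(s)=\xi(s^q)$ is analytic on a closed interval $[0,\bar s]$, and $\varphi(s_l)=\xi(\mu_l)$.

For $l<N$ we have $z^l=z^0$. By (4.7) and Lemma 2.2(ii),

$$
\|z^l-\xi(\mu_l)\|\le\mu_0^q+M|s_l-s_0|\le(1+M)(2\mu_l)^q\le\mu_l^{q-2}.
$$

For $l\ge N$, the remainder formula for polynomial interpolation, applied to each component of $\varphi$, yields

$$
\Big\|\varphi(s_l)-\sum_iw_{li}\varphi(s_i)\Big\|\le M\prod_{i=l-N}^{l-1}|s_l-s_i|\le Ms_{l-N}^N=M\mu_{l-N}^q .
$$

By the induction hypothesis, $\|y^i-\varphi(s_i)\|\le\mu_{l-N}^q$ for $l-N\le i<l$. Lemma 2.2(iii) now gives

$$
\|z^l-\xi(\mu_l)\|\le\big(M+(2N)^N\big)\mu_{l-N}^q\le\big(M+(2N)^N\big)\mu_l^{q-1}\le\mu_l^{q-2}
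$$

for $\mu_0$ small. □

The following theorem plays the role of the acceptance of unit steps in SQP methods.

**Theorem 4.1.** *Under (H1)–(H4), Algorithm B performs only finitely many cycles.*

**Proof.** Suppose that there are infinitely many. The pair $(q,a)$ fixed above occurs infinitely often in the list, and $\mu_0\to0$ along the cycles. So some cycle uses this pair with $\mu_0$ as small as we wish. By Lemma 4.4, it cannot end in Step 3. We show that it cannot end in Step 4 either. Let $l$ be an index reached in the cycle with $\mu_{l-2}\le\mu_0^2$.

*The test (2.9).* Write $\nu=\nu_k$. We claim that

$$
\nu^3\le\mu_l\le\nu/2. \tag{4.8}
$$

If Step 4 is being applied for the first time in the cycle, then $x^k=z^0$, $\nu=\mu_0$ and $\mu_{l-3}>\mu_0^2$. Since $\gamma^3\le(9/8)^3<3/2$, Lemma 2.2(i) gives $\mu_0^3\le\mu_l\le\mu_0^2$. Otherwise $x^k=z^{l-1}$ and $\nu=\mu_{l-1}$, and the same lemma gives $\nu^\gamma\le\mu_l\le\nu^{\gamma'}$. In both cases (4.8) holds for $\mu_0$ small.

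Take $c$ from Lemma 4.3 with $\mu=\mu_l$. Then $c\le2\nu^{-3}$, so $F_c$ is Lipschitz on $K_1$ with constant $M\nu^{-3}$. By (4.6), the points $x^k$ and $z^l$ lie within $\nu^{q-2}$ of $\xi(\nu)$ and $\xi(\mu_l)$, respectively. Hence (4.5) gives

$$
F_c(x^k)-F_c(z^l)\ge\nu^{A''}-2M\nu^{q-5}>0 .
$$

*The test (2.10).* For $i=l-1$ and $i=l$, Lemma 2.2(i) gives $\mu_i/\mu_{i-1}\le\mu_0^{\gamma'-1}$, which is small. Combining (4.3), (4.6) and $q-2>\alpha$, we obtain

$$
\tfrac12\kappa\mu_{i-1}^\alpha\le\|z^i-z^{i-1}\|\le2\kappa\mu_{i-1}^\alpha .
$$

Since $\rho<\gamma'$, it follows for $\mu_0$ small that

$$
\|z^l-z^{l-1}\|\le2\kappa\mu_{l-2}^{\alpha\gamma'}\le\big(\tfrac12\kappa\mu_{l-2}^\alpha\big)^\rho\le\|z^{l-1}-z^{l-2}\|^\rho,
$$

and the left side is at most $\frac12$.

Thus this cycle never ends, which is a contradiction. □

The last cycle need not use the pair fixed above. Whatever pair it uses, the tests that it passes force the rate. This gives the main result.

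**Theorem 4.2.** *Suppose that (H1)–(H4) hold. All iterates of Algorithm B lie in $\Omega$ and satisfy the descent inequality (2.11). Either the algorithm stops at a point with $\nabla D(x^k)=0$, or the following statements hold.*

(i) *The whole sequence $\{x^k\}$ converges to a point $x^*$, and for some $\rho>1$,*

$$
\limsup_{k\to\infty}\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|^\rho}\le1 .
$$

*In particular, $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.*

(ii) *For all large $k$, the passage from $x^k$ to $x^{k+1}$ uses one evaluation of the functions $f_j$ and their first and second derivatives, made at $x^{k+1}$, one quadratic program (2.4), and one linear combination of a fixed number of stored vectors. Only finitely many evaluation points lie outside $\Omega$.*

(iii) *The limit $x^*$ has the properties listed in Theorem 3.1. In particular, it is a KKT point of (P) if MFCQ holds at $x^*$.*

**Proof.** The first assertion is Lemma 2.3. Suppose that the algorithm does not stop. By Theorem 4.1 there is a last cycle, and only finitely many evaluations precede its Step 3. In this cycle $z^l$ is accepted for every large $l$, which proves (ii).

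Let $\rho$ be the exponent of the last cycle and put $d_k=\|x^{k+1}-x^k\|$. By (2.9) and (2.10), for all large $k$,

$$
0<d_k\le\tfrac12,\qquad d_{k+1}\le d_k^\rho .
$$

Hence $d_k\to0$ and $d_{k+1}/d_k\to0$, so $\{x^k\}$ converges to some $x^*$. Moreover,

$$
\big|\,\|x^k-x^*\|-d_k\,\big|\le\sum_{i>k}d_i=o(d_k).
$$

Thus $\|x^k-x^*\|/d_k\to1$, and (i) follows. Part (iii) is Theorem 3.1. □

**Remark 4.2.** When the algorithm does not stop, a point of $\Omega$ within distance $\varepsilon$ of $x^*$ is obtained after $O(\log\log(1/\varepsilon))$ evaluations and linear systems. The constants depend on the problem, the starting point and the list of pairs.

## 5. Examples and the role of subanalyticity

The first two examples satisfy (H1)–(H4) for every $x^0\in\Omega$.

**Example 5.1.** For an odd integer $r\ge3$, consider the Kuhn–Tucker cusp

$$
\min x_1\quad\text{s.t.}\quad -x_2\le0,\qquad x_2-x_1^r\le0 .
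$$

The origin is the solution and the only Fritz John point. MFCQ fails there, and no Lagrange multiplier exists. Since $g_0$ never vanishes, Algorithm B does not stop. By Theorem 4.2, its iterates are strictly feasible, decrease the objective and converge Q-superlinearly to the origin. The algorithm is not told the value of $r$.

**Example 5.2.** Consider $\min(x_1x_2)^4$ subject to $\|x\|^2\le1$. The solutions form a cross, and the Hessian of the objective vanishes on all of it. MFCQ holds everywhere. Since $x^Tg_0(x)=8f_0(x)$, every KKT point is a solution. So Algorithm B either stops at a solution or converges Q-superlinearly to one.

We next show that (H3) cannot be replaced by smoothness. Let $\omega(t)=e^{-1/t}$ for $t>0$ and $\omega(t)=0$ for $t\le0$. Let $\mathcal B$ be the set of $\beta\in C^\infty(\mathbb R^2)$ with $|\beta|\le\frac12$, $\|\nabla\beta\|\le\frac12$ and $\beta(1,0)=0$. For $\beta\in\mathcal B$, put $\psi_\beta(x)=x_2-\beta(x)$ and consider

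$$
(\mathrm P_\beta)\qquad\min x_1\quad\text{s.t.}\quad-x_1\le0,\qquad\psi_\beta(x)-\omega(x_1)\le0,\qquad-\psi_\beta(x)-\omega(x_1)\le0 .
$$

The point $(1,0)$ is strictly feasible and the level sets are bounded. The unique solution $x_\beta$ is characterized by $x_1=0$ and $\psi_\beta(x)=0$. It has the multiplier $(1,1,1)$, and the active gradients span $\mathbb R^2$. So strict complementarity and the strong second-order sufficient condition both hold.

By a *method* we mean a deterministic rule that starts at $z^0=(1,0)$ and chooses each $z^l$ from the values and first two derivatives of the problem functions at $z^0,\dots,z^{l-1}$. A method that stops is regarded as repeating its last point. Put $r_l=\min_{i\le l}\|z^i-x_\beta\|$. The following proof uses the resisting-oracle idea of [19].

**Theorem 5.1.** *For every method there is $\beta\in\mathcal B$ such that, on $(\mathrm P_\beta)$, either infinitely many $z^l$ are infeasible, or $r_l=O(l^{-\varepsilon})$ fails for every $\varepsilon>0$.*

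**Proof.** Suppose that some method avoids both alternatives for every $\beta\in\mathcal B$. We construct $\beta_0=0,\beta_1,\dots$ in $\mathcal B$ and indices $0=l_0<l_1<\cdots$ with the following property: in the run on $\beta_i$, none of $z^0,\dots,z^{l_i}$ is the solution, and $z^{l_1},\dots,z^{l_i}$ are infeasible.

Fix a smooth function $\chi$ with $\chi(0)=1$ and compact support in the open unit ball. Choose $\epsilon_i>0$ so that, for all $z$ and all $\sigma\in(0,1]$, the derivatives of orders $0,\dots,i+1$ of $\epsilon_i\sigma^{i+1}\chi((\cdot-z)/\sigma)$ have norm at most $2^{-i-3}$.

Run the method on $\beta_i$ and let $\sigma_l=\min\{1,r_{l-1}-r_l\}$. We claim that there is $l>l_i$ such that $z^l$ is feasible and

$$
\epsilon_i\sigma_l^{i+1}>2\omega(z_1^l). \tag{5.1}
$$

If $r_l=0$ for some $l$, take the first such $l$. Otherwise $0<r_l=O(l^{-\varepsilon})$ for some $\varepsilon>0$, and we choose $p$ with $(p-1)\varepsilon>1$. If $r_{l-1}-r_l<r_{l-1}^p$ held for all large $l$, then $r_l^{1-p}$ would have bounded increments, contradicting the decay of $r_l$. So $\sigma_l\ge r_{l-1}^p$ for infinitely many $l$. For these $l$ we have $\|z^l-x_{\beta_i}\|=r_l<r_{l-1}$, and hence $\omega(z_1^l)\le e^{-1/r_{l-1}}$. Every sufficiently large such $l$ therefore satisfies the claim.

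Set $l_{i+1}=l$ and

$$
\beta_{i+1}=\beta_i+\epsilon_i\sigma_l^{i+1}\chi\big((\cdot-z^l)/\sigma_l\big).
$$

The points $z^0,\dots,z^{l-1}$ are at distance at least $\sigma_l$ from $z^l$, so the added term vanishes near each of them. Thus $\beta_{i+1}\in\mathcal B$, and the run on $\beta_{i+1}$ produces the same points $z^0,\dots,z^l$. The earlier points keep their constraint values, so none of them is the new solution. By (5.1), $|\psi_{\beta_{i+1}}(z^l)|>\omega(z_1^l)$, so $z^l$ is now infeasible. This completes the induction.

The functions $\beta_i$ converge uniformly, with all derivatives, to some $\beta\in\mathcal B$. At $z^0,\dots,z^{l_i}$, the functions $\beta$ and $\beta_i$ agree together with their derivatives. Hence the run on $\beta$ contains all the infeasible points $z^{l_1},z^{l_2},\dots$, a contradiction. □

## 6. Concluding remarks

For $C^2$ subanalytic problems with a strictly feasible start, an objective bounded below and bounded iterates, we have obtained a feasible descent algorithm that either stops at a stationary point or converges Q-superlinearly. The rate needs no constraint qualification and no second-order condition, and eventually each iteration costs one evaluation and one quadratic program. Theorem 5.1 shows that the same conclusion is false for general $C^\infty$ data.

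The result is asymptotic and assumes exact arithmetic, and no numerical experiments are reported. The exhaustive list of pairs $(q,a)$ serves the proof. An implementation would have to estimate $q$ from the computed points and control the ill-conditioning of $H_\mu$. We have not determined the best order attainable for a cusp of given sharpness.
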